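\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Job Parallelism between Neighbouring Servers:\\
Heavy-Traffic Delay on Rings and High-Dimensional Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Serving each job simultaneously at two processor-sharing servers, sampled from the whole system, is predicted to reduce the mean delay at load $\lambda$ from $1/(1-\lambda)$ to order $\log(1/(1-\lambda))$. We ask how much of this gain survives if each server can cooperate only with a few fixed neighbours. We place $n$ servers on a discrete torus and assign each job to the two ends of a random edge. Arrivals are Poisson, job sizes are exponential, and $1/2\le\lambda<1$. On the ring, we prove that the mean delay is of order $(1-\lambda)^{-1/2}+1/(n(1-\lambda))$, uniformly in $n\ge3$. On a torus of fixed dimension $k\ge5$ and side at least $(1-\lambda)^{-1/2}$, we prove that it is of order $\log(1/(1-\lambda))$. Thus two neighbours per server halve the heavy-traffic exponent, and ten suitably arranged neighbours give an exponential reduction. Dimensions two, three and four remain open.
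\end{abstract}

\section{Introduction}

Suppose that $n$ unit-speed processor-sharing (PS) servers sit at the vertices of a $k$-dimensional torus. Jobs with independent unit-mean exponential sizes arrive as a Poisson process of rate $n\lambda$. Each job picks an edge uniformly at random and is served by both of its endpoints at once, until their combined work equals its size. We want to know how the mean delay grows as $\eps=1-\lambda$ tends to zero.

This service mechanism is that of Ganesh and Mukhopadhyay~\cite{GM}, in whose model a job picks $d$ servers from the entire system. Their mean-field analysis predicts a delay of order $\log(1/\eps)$ for every $d\ge2$, against $1/\eps$ without parallelism. They favour small $d$ because it limits communication. However, even for $d=2$, every server must be able to work with every other one. They close by asking on which other graphs the mean-field description remains valid.

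We ask a different question. On a graph of bounded degree there is no reason to expect mean-field behaviour. \emph{Can the logarithmic delay nevertheless survive, and what replaces it when it does not?} The answer depends on the dimension.

\subsection{Contributions}

All results concern $d=2$, exponential sizes and $1/2\le\lambda<1$. They are stated in Section~\ref{sec:results}, and Sections~\ref{sec:stability} and~\ref{sec:monotone} collect the basic tools.

In Sections~\ref{sec:lower} and~\ref{sec:upper}, we show that the mean delay on a ring of $n\ge3$ servers is within constant factors of $\eps^{-1/2}+1/(n\eps)$. However long the ring is, it does no better than a fully pooled group of about $\eps^{-1/2}$ servers. The exponent comes from a feature of PS: neighbours exchange work according to the \emph{ratio} of their backlogs, so balancing weakens as the backlogs grow.

In Section~\ref{sec:high}, we show that the mean delay is of order $\log(1/\eps)$ on tori of fixed dimension $k\ge5$ and side at least $\eps^{-1/2}$. These graphs have bounded degree and are not expanders. The main step is to follow the effect of one additional job, which performs a random walk among the other jobs.

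\subsection{Related work}

With exponential sizes, the model coincides with a redundancy system with PS servers and independent copies. Its stability under uniform sampling is treated in~\cite{Anton,GM}. The bound on the mean delay proved in~\cite{GM} is of order $1/\eps$. Gast and Van Houdt~\cite{GVH} refine the mean-field approximation and give numerical evidence that it is not asymptotically exact.

More is known for first-come-first-served (FCFS) servers and for balanced fairness, which have product-form distributions. Uniform sampling is solved in~\cite{Gardner}, and Bonald, Comte and Mathieu~\cite{BCM} give recursions for local assignments. Cardinaels, Borst and van Leeuwaarden prove heavy-traffic resource pooling for a fixed graph~\cite{CBL1}, and compare rings with complete graphs for four servers and in light traffic~\cite{CBL2}. These product forms do not apply to PS. Mean-field limits for load balancing on graphs, as in~\cite{BMW,RM}, require growing degrees. We know of no earlier determination of the heavy-traffic order of the delay for the PS model on large bounded-degree graphs.

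The closest work in method is that of Okechukwu~\cite{Oke}, who proves lower bounds for two-choice allocation on cycles and tori by following one extra ball, conditionally on the unperturbed path. There, decisions depend on load differences, and the extra ball has an explicit invariant density. We have no such formula, and controlling this density is the main difficulty of Section~\ref{sec:high}. Our heuristic is a form of entropic repulsion~\cite{BEF}. We also borrow the contraction principle of Crandall and Tartar~\cite{CT}, Nash's method for time-inhomogeneous chains~\cite{SZ}, the martingale proof of entropy inequalities for point processes~\cite{Wu}, and the use of Green's function estimates to bound sensitivity to noise~\cite{GO}.

\section{System Model and Notation}

The servers are the $n=L^k$ vertices of $(\Ints/L\Ints)^k$, where $L\ge3$. Each of the $kn$ edges is a job class with arrival rate $\lambda/k$. If $x_e$ is the number of jobs on edge $e$, then server $v$ has queue length $q_v=\sum_{e\ni v}x_e$. The process $X(t)=(X_e(t))$ is Markov, with generator
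\[
Gf(x)=\frac{\lambda}{k}\sum_e\bigl(f(x+\one_e)-f(x)\bigr)
+\sum_v\sum_{e\ni v}\frac{x_e}{q_v}\bigl(f(x-\one_e)-f(x)\bigr),
\]
where $0/0=0$. We write $X$ for a stationary configuration and $Q$ for the stationary queue length of a server. Their laws are invariant under the symmetries of the torus, which act transitively on edges. Thus $\E Q=2k\,\E X_e$, and by Little's law the mean delay is $\E Q/(2\lambda)$.

Throughout, $\eps=1-\lambda\in(0,1/2]$. The positive constants $c,C$ may change from line to line and depend only on $k$. We write $a\asymp b$ if $cb\le a\le Cb$.

On the ring ($k=1$), we number the edges by $i\in\Ints/n\Ints$ and put
\[
I_i=\one\{x_i+x_{i+1}=0\},\qquad J_i=\frac{x_i-x_{i+1}}{2(x_i+x_{i+1})}.
\]
The server between edges $i$ and $i+1$ serves them at rates $(1-I_i)/2+J_i$ and $(1-I_i)/2-J_i$. Hence
\begin{equation}\label{eq:drift}
Gx_i=-\eps+\tfrac12(I_{i-1}+I_i)+J_{i-1}-J_i .
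\end{equation}
We call $J_i$ the \emph{current}. When $x_i,x_{i+1}>0$, it equals $\frac12\tanh\bigl(\frac12\log(x_i/x_{i+1})\bigr)$. The discrete gradient and Laplacian are denoted by $\nabla$ and $\Delta$.

\section{Heuristic analysis and main results}\label{sec:results}

The following argument is not used in the proofs. Away from idleness, \eqref{eq:drift} resembles
\[
\partial_t x=\tfrac14\Delta\log x-\eps+\text{noise}.
\]
Near height $M$, this is a heat equation with diffusivity of order $1/M$. A region of diameter $\ell$ equilibrates in time $M\ell^2$. Its fluctuations have variance of order $M\ell$ on the ring, and of order $M$ in dimensions $k\ge3$.

On the ring, the fluctuations reach zero when $\ell\approx M$, which takes time $M^3$. Equating this with the draining time $M/\eps$ gives $M\approx\eps^{-1/2}$. For $k\ge3$, idleness is a large deviation of probability $e^{-cM}$. Equating this with $\eps$ gives $M\approx\log(1/\eps)$. We confirm the first prediction, and the second for $k\ge5$.

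\begin{theorem}\label{thm:ring}
Let $k=1$. Uniformly over $n\ge3$ and $0<\eps\le1/2$,
\[
\E Q\asymp\frac1{\sqrt\eps}+\frac1{n\eps}.
\]
\end{theorem}

\begin{theorem}\label{thm:high}
Fix $k\ge5$. Uniformly over $0<\eps\le1/2$ and $L\ge\max(3,\eps^{-1/2})$,
\[
\E Q\asymp\log(1/\eps).
\]
\end{theorem}

\section{Stability and uniform bounds}\label{sec:stability}

\begin{lemma}\label{lem:basic}
For every $k$, the chain is positive recurrent, and $\E Gf(X)=0$ for all $f$ of polynomial growth. Moreover,
\[
\prob(Q\le j)\le2^{j+1}\eps,\qquad\prob(Q=0)=\eps,\qquad
\E Q\ge\max\Bigl(\frac1{n\eps},\,c\log\frac1\eps\Bigr).
\]
\end{lemma}

\begin{proof}
For $r\ge1$, let $\Psi(x)=\sum_e\sum_{j\le x_e}j^r$. Chebyshev's sum inequality gives $\sum_{e\ni v}x_e^{r+1}/q_v\ge(2k)^{-1}\sum_{e\ni v}x_e^r$, so
\[
G\Psi(x)\le k^{-1}\sum_e\bigl(\lambda(x_e+1)^r-x_e^r\bigr).
\]
The Foster--Lyapunov criterion~\cite{MT} gives positive recurrence and finite moments of all orders. Since the jump rates are bounded, $\E Gf(X)=0$ follows. Taking $f=\sum_ex_e$ gives $\prob(Q=0)=\eps$.

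A queue grows at rate $2\lambda$, and shrinks at rate at least $1$ when nonempty. Hence $\prob(Q=j+1)\le2\prob(Q=j)$. This gives the first bound and, together with $\E Q\ge1/2$, the logarithmic one. Finally, the total number of jobs dominates an $M/M/1$ queue of load $\lambda$, so $\E Q\ge2\lambda/(n\eps)$.
\end{proof}

\section{Monotonicity}\label{sec:monotone}

We construct all copies of the chain from the same arrivals and the same rate-one server clocks. At a \emph{tick} of server $v$, we draw independent unit exponentials $(\chi_e)_{e\ni v}$. If $q_v>0$, we remove a job from the edge that maximises $x_e/\chi_e$. This selects $e$ with probability $x_e/q_v$, as required. The next lemma sharpens the monotonicity proved in~\cite{GM}.

\begin{lemma}\label{lem:contract}
The map $\Theta$ applied at any arrival or tick is monotone, and
$\|(\Theta x-\Theta y)_+\|_1\le\|(x-y)_+\|_1$.
\end{lemma}

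\begin{proof}
Let $x\le y$. If $y$ loses a job at $e$ and $x_e=y_e$, then $e$ also maximises $x_e/\chi_e$. So $\Theta x\le\Theta y$. Also, $y$ loses a job whenever $x$ does, so $\|\Theta y-\Theta x\|_1\le\|y-x\|_1$. For general $x,y$, use $(\Theta x-\Theta y)_+\le\Theta(x\vee y)-\Theta y$.
\end{proof}

Let $H(u)=\E(X_e-u)_+$, and let $X^M(t)$ start with $M$ jobs on every edge. Coupling it with a stationary copy, we obtain from Lemma~\ref{lem:contract} and symmetry that
\begin{equation}\label{eq:drain}
H(u)\le H(M)+\E\bigl(X^M_e(T)-u\bigr)_+\qquad\text{for all }T,u\ge0.
\end{equation}
Both of our upper bounds come from showing that a flat profile sinks by a fixed fraction of its height.

\begin{lemma}\label{lem:drain}
Let $0<\delta<1$ and $M_0\ge2/\delta$. Suppose that
\[
H((1-\delta)M)\le H(M)+AM_0^2/M\qquad\text{for all integers }M\ge M_0.
\]
Then $\E Q\le C'M_0$, where $C'$ depends only on $k$, $\delta$ and $A$.
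\end{lemma}

\begin{proof}
Put $M_1=\lceil M_0\rceil$ and $M_{j+1}=\lfloor M_j/(1-\delta)\rfloor\ge(1+\delta/2)M_j$. Then $H(M_j)\le H(M_{j+1})+AM_0^2/M_{j+1}$. Sum over $j$, using $H(M_j)\to0$ and $\E X_e\le M_1+H(M_1)$.
\end{proof}

\section{Lower bound on the ring}\label{sec:lower}

In this section $k=1$, and all expectations are stationary.

\begin{proposition}\label{prop:lower}
For all $n\ge3$, we have $\E Q\ge c\,\eps^{-1/2}$.
\end{proposition}

The approximation of the current by a gradient of $\log x$ is poor where the backlog is small, and we do not know in advance how often this happens. We therefore work at a height $s$ where the lower tail is, in a suitable sense, heaviest. We show that the approximation is good at this height, that backlogs of order $s$ come in windows of length of order $s$, and that such windows force idleness.

Put $Y_i=X_i+1$, $p(u)=\prob(Y_0\le u)$ and $g(u)=u\log^{16}(eu)$. Choose an integer $s\ge1$ that maximises $p(s)/g(s)$, and set
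\[
p_*=p(s),\quad\zeta=\frac{p_*}{g(s)},\quad\Lambda=\log(es),\quad S=s^5,\quad
\eta=\frac1\Lambda+\frac{\eps s^2}{p_*}.
\]
Since $p(u)\le\zeta g(u)$ for $u\ge1$, we have $p(u)\le p_*u/s$ for $u\le s$ and $p(u)\le Cp_*u/s$ for $u\le S$. Summation and integration give, for every $K\ge0$,
\begin{equation}\label{eq:tails}
\eps\le p(1)\le\zeta,\quad\E Y_0^{-2}\le C\zeta,\quad
\E[Y_0^{-1};Y_0\le S]\le\frac{C\Lambda p_*}s,\quad
\E\Bigl(\log\frac s{Y_0}-K\Bigr)_+\le p_*e^{-K}.
\end{equation}
The next three lemmas show that $\eta$ cannot be small. In them we assume that $n>s$ and that $\eta$ is below a sufficiently small constant. In particular, $s$ is large. Let $\phi_i=\log\min(Y_i,S)$ and
\[
R_i=\bigl|J_i-\tfrac14(\phi_i-\phi_{i+1})\bigr|\,\one\{\min(Y_i,Y_{i+1})\le S/4\}.
\]

\begin{lemma}\label{lem:error}
We have $\E R_0\le Cp_*/(s\Lambda)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be bounded and nondecreasing. The zero drift of $\sum_i\sum_{j=1}^{x_i}\gamma(j)$ gives
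\[
\E J_0\bigl(\gamma(X_0)-\gamma(X_1)\bigr)
=\lambda\E\gamma(X_0+1)-\E\gamma(X_0)+\eps\gamma(0)
\le\E\bigl[\gamma(X_0+1)-\gamma(X_0)\bigr].
\]
Taking $\gamma(x)=\log\min(x+1,S)$ and $\gamma(x)=-1/(x+1)$, we get
\begin{equation}\label{eq:energy}
\E J_0(\phi_0-\phi_1)\le\frac{C\Lambda p_*}{s},\qquad
\E\frac{J_0(X_0-X_1)}{Y_0Y_1}\le C\zeta .
\end{equation}
Both integrands are nonnegative.

We next show that large currents are rare. Put $\delta=\Lambda^{-2}$. For $j\in[\delta/2,\delta]$, let $\kappa=(1+2j)/(1-2j)\le2$ and $D=X_0-\kappa X_1$. Then $D>0$ if and only if $J_0>j$. By~\eqref{eq:drift},
\[
G(D_+)\le\one\{J_0>j\}\bigl[(J_{-1}-J_0)+\kappa(J_1-J_0)\bigr]
+\eps+I_{-1}+I_0+C\one\{|D|\le2\}.
\]
All the variables $(J_i-j)_+$ have the same mean. Therefore
\[
\E[J_{-1}-J_0;J_0>j]\le0,\qquad\E[J_1-J_0;J_0>j]\le-\E[(j-J_1)_+;J_0>j].
\]
It follows that
\begin{equation}\label{eq:steep}
\E[(j-J_1)_+;J_0>j]\le C\eps+C\prob(|X_0-\kappa X_1|\le2).
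\end{equation}

We integrate this over $j\in[\delta/2,\delta]$. If $\hat J_i$ denotes $J_i$ clipped to that interval, the left side yields at least $\frac12\E(\hat J_0-\hat J_1)_+^2$. On the right, the set of $j$ with $|X_0-\kappa X_1|\le2$ has measure at most $\min(\delta,1/X_1)$. If $X_1<4/\delta$, this is at most $C\delta^{-1}Y_1^{-2}$. If $X_1\ge4/\delta$ and the set is nonempty, then $\delta X_1\le X_0-X_1\le2X_1$, so the measure is at most $C\delta^{-2}J_0(X_0-X_1)/(Y_0Y_1)$. By~\eqref{eq:tails} and~\eqref{eq:energy},
\[
\E(\hat J_0-\hat J_1)_+^2\le C\delta^{-2}\zeta .
\]

Suppose that $J_0>\delta$ and $Y_1\le S$. Whenever $J_i>\delta/2$, we have $X_i>(1+2\delta)X_{i+1}$. Hence $J_i\le\delta/2$ for some $1\le i\le r=\lceil C\Lambda/\delta\rceil$, and so $\sum_{i=0}^{r-1}(\hat J_i-\hat J_{i+1})_+^2\ge\delta^2/(4r)$. By Markov's inequality and reflection symmetry,
\[
\prob\bigl(|J_0|>\delta,\ \min(Y_0,Y_1)\le S\bigr)\le Cr^2\delta^{-4}\zeta\le C\Lambda^{14}\zeta .
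\]
As $R_0\le C\Lambda$, the event $|J_0|>\delta$ contributes at most $C\Lambda^{15}\zeta=Cp_*/(s\Lambda)$ to $\E R_0$.

If instead $|J_0|\le\delta$ and $R_0\ne0$, then $X_0$ and $X_1$ are positive, within a factor two of each other, and less than $S$. Taylor expansion gives
\[
R_0\le C\bigl(|J_0|^3+|J_0|/Y_0\bigr)\le C\delta\bigl(J_0(\phi_0-\phi_1)+Y_0^{-1}\one\{Y_0\le S\}\bigr).
\]
The right side has mean at most $C\delta\Lambda p_*/s=Cp_*/(s\Lambda)$.
\end{proof}

\begin{lemma}\label{lem:window}
There is a constant $\theta\in(0,1/4)$ such that, with $w=\lfloor\theta s\rfloor$, the event
$\mathcal W=\{Y_1+\dots+Y_w<4sw\}$ has probability at least $cp_*$.
\end{lemma}

\begin{proof}
For $\mu\in[2s,4s]$ and $\ell\le w$, let $D_\ell=\sum_{i=1}^\ell(\mu-Y_i)$. By~\eqref{eq:drift},
\[
G(D_\ell)_+\le\eps\ell+\one\{D_\ell>0\}(J_\ell-J_0)+3\ell\,\one\{|D_\ell|\le1\}.
\]
Reflecting the window shows that $\E[J_0;D_\ell>0]=-\E[J_\ell;D_\ell>0]$. On $\{D_\ell>0\}$ we have $Y_\ell\le S/4$, so $J_\ell\le\frac14(\phi_\ell-\phi_{\ell+1})+R_\ell$.

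Split $\{1\le\ell\le w:D_\ell>0\}$ into maximal intervals. Over such an interval $[a,b]$, the differences $\phi_\ell-\phi_{\ell+1}$ sum to $\phi_a-\phi_{b+1}$. Here $Y_a<\mu$, and $Y_{b+1}>\mu$ unless $b=w$. If $Y_1<\mu$, the first interval starts at $1$. Consequently,
\[
\sum_{\ell\le w}\one\{D_\ell>0\}(\phi_\ell-\phi_{\ell+1})
\le-\log_+\frac\mu{Y_1}+\one_{\mathcal W}\log_+\frac{4s}{Y_{w+1}}.
\]
Summing the drift inequalities and taking expectations gives
\[
p_*\log2\le\E\log_+\frac\mu{Y_1}
\le\E\Bigl[\log_+\frac{4s}{Y_{w+1}};\mathcal W\Bigr]+C\eta p_*
+6\sum_{\ell\le w}\ell\,\prob(|D_\ell|\le1).
\]

Now average over $\mu\in[2s,4s]$. The values of $\mu$ with $|D_\ell|\le1$ have measure at most $2/\ell$, and there are none unless $Y_1+\dots+Y_\ell\le5s\ell$. The latter event has probability at most $2p(10s)\le Cp_*$. So the last term averages to at most $C\theta p_*$. By~\eqref{eq:tails} with $K=2$,
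\[
p_*\log2\le(2+\log4)\,\prob(\mathcal W)+p_*e^{-2}+C(\theta+\eta)p_* .
\]
The claim follows for small $\theta$ and $\eta$.
\end{proof}

\begin{lemma}\label{lem:osgood}
We have $\eta\ge c$.
\end{lemma}

\begin{proof}
Let $f_i=i^2(w+1-i)^2/(w+1)^4$ for $1\le i\le w$, and let $f_i=0$ on the rest of the ring. Then
\[
|\nabla f|\le C/s,\qquad|\Delta f|\le C/s^2,\qquad\sum_if_i^2\ge cs,\qquad\sum_{i=1}^w\log(1/f_i)\le Cs .
\]
Put $U=s^{-2}\sum_if_iY_i$. Lemma~\ref{lem:window} gives $\prob(U\le1)\ge cp_*$. If $U\le3$, then at least $cs$ edges of the window have $Y_i\le Cs$. Hence $\prob(U\le3)\le Cp_*$.

On $\{U\le3\}$, we have $Y_i\le Cs^4\le S/4$ for $1\le i\le w$. Summing~\eqref{eq:drift} by parts twice, and using $\sum_i\Delta f_i=0$, we get
\[
s^3\,GU\le\frac Cs\sum_{i=0}^{w+1}|\phi_i-\log s|+C\sum_{i=0}^w(R_i+sI_i).
\]
For $1\le i\le w$ we have $(\phi_i-\log s)_+\le f_iY_i/s+\log(1/f_i)$, and the two end terms are at most $5\Lambda$. So the positive parts contribute at most $C$. We bound the negative parts by~\eqref{eq:tails} and the $R_i$ by Lemma~\ref{lem:error}. For every $K\ge0$, this gives
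\[
s^3\,GU\le C(1+K)+Z_K\ \text{ on }\{U\le3\},\qquad
Z_K\ge0,\quad\E Z_K\le Cp_*(e^{-K}+\eta).
\]

Apply the generator to $\frac12(t-U)_+^2$, where $t\le3$. By convexity, every jump contributes at least its linear term. When $U\le t-s^{-2}$, the arrivals contribute a further $\lambda\sum_if_i^2/(2s^4)\ge cs^{-3}$. Hence
\[
c\,\prob(U\le t-s^{-2})\le C(1+K)\,\E(t-U)_++Cp_*(e^{-K}+\eta).
\]
Let $y(t)=\eta+\E(t-U)_+/p_*$. Then $y'(t)=\prob(U\le t)/p_*\le C$ for almost every $t\le3$. Use the last display at $t+s^{-2}$, with $K=\log_+(1/y(t))$, and note that $s^{-2}\le\eta$. We obtain
\[
y'\le Cy\bigl(1+\log_+(1/y)\bigr)\qquad\text{almost everywhere on }[0,2].
\]
Now $y(0)=\eta$ and $y(2)\ge\prob(U\le1)/p_*\ge c$. Since $\int_0 dy/(y\log(1/y))$ diverges, $\eta$ is bounded below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m=\E Y_0$, so that $m\asymp\E Q$. Since $p(2m)\ge1/2$, we have $1/g(s)\ge\zeta\ge1/(2g(2m))$, and hence $s\le4m$. If $n\le s$, Lemma~\ref{lem:basic} gives $\E Q\ge1/(4m\eps)$, which suffices.

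Otherwise, Lemma~\ref{lem:osgood} shows that either $p_*\le C\eps s^2$ or $s\le C$. In the second case, balancing the transitions of $X_0$ across its first $s$ levels gives, for any integer $K\ge1$,
\[
\lambda p_*=2\,\E\Bigl[\frac{X_0}{X_0+X_1};1\le X_0\le s\Bigr]
\le2\,\prob(Q\le K)+\frac{2s}K\,p(s+1).
\]
As $p(s+1)\le Cp_*$, a large constant $K$ and Lemma~\ref{lem:basic} give $p_*\le C\eps$. So $p_*\le C\eps s^2$ in both cases. Finally, $g(u)/u^2$ is decreasing up to a constant factor, and $s\le4m$. Therefore
\[
\eps\ge c\,\zeta\,\frac{g(s)}{s^2}\ge\frac{c\,g(4m)}{m^2g(2m)}\ge\frac c{m^2}.\qedhere
\]
\end{proof}

\section{Upper bound on the ring}\label{sec:upper}

We first show that a smooth profile of height $M$ on a short ring sinks almost rigidly. We then bound a long ring from above by patching short rings together. For an integer $M$, put
\[
\sigma=\frac1M\Bigl(\frac1{\sqrt\eps}+\frac1{n\eps}\Bigr).
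\]

\begin{lemma}\label{lem:short}
There are constants $\delta,\sigma_0>0$ with the following property. Suppose that $\sigma\le\sigma_0$. Run the chain on a ring of length $\ell$, where $\min(n,M)\le\ell\le7M$, from a state $x$ satisfying
\[
|x_i-M|\le4\delta M,\qquad|x_i-x_j|\le\delta|i-j|+1 .
\]
Then, with probability at least $1-C\sigma^2$,
\[
|X_i(t)-x_i+\eps t|\le\delta M/10\qquad\text{for all $i$ and all }t\le T:=3\delta M/\eps .
\]
\end{lemma}

\begin{proof}
Note that $M\ge1/\sigma$ is large. Put $r=t/M$, so that $r\le T/M\le\sigma^2M^2$. Let $z=X/M-1$ and $y=z+\eps r$. Regard these as periodic functions on $\Ints$, and define
\[
[y]=\sup_{i\ne j}\frac{|y_i-y_j|}{(|i-j|/M)^{1/3}}.
\]
Initially, $\|z\|_\infty$ and $[y]$ are at most $4\delta$. Stop when either reaches $10\delta$. Until then no server is idle, and $J_i=\frac14\log(X_i/X_{i+1})+P_i$ with $|P_i|\le C|y_i-y_{i+1}|^3\le C\delta^3/M$.

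Write $N(z)=\log(1+z)-z$, so that $[N(z)]\le C\delta^2$, and let $S_r=e^{r\Delta/4}$. Up to and including the stopping time, \eqref{eq:drift} gives
\begin{equation}\label{eq:duhamel}
y(r)=S_ry(0)+\int_0^rS_{r-r'}\bigl(\tfrac14\Delta N(z)-\nabla P\bigr)(r')\,dr'+\Xi(r),
\quad\Xi(r)=\frac1M\int_0^rS_{r-r'}\,dW(Mr').
\end{equation}
Here $(\nabla P)_i=P_i-P_{i-1}$, and $W_i$ is the martingale part of $X_i$.

\emph{The drift terms.} For $1\le j\le3$, the heat semigroup on $\Ints$ satisfies the standard bounds
\[
\|\nabla^jS_rf\|_\infty\le C(1+r)^{-j/2}\|f\|_\infty,\qquad
\|\nabla^jS_rf\|_\infty\le C(1+r)^{1/6-j/2}M^{-1/3}[f].
\]
Also, for $h\ge1$,
\begin{align*}
\int_0^\infty\min\{(1+r)^{-5/6},h(1+r)^{-4/3}\}\,dr&\le Ch^{1/3},\\
\int_0^{M^2}\min\{(1+r)^{-1/2},h(1+r)^{-1}\}\,dr&\le Ch^{1/3}M^{2/3}.
\end{align*}
Hence the drift integral in~\eqref{eq:duhamel} has seminorm at most $C\delta^2$ and supremum at most $C\sigma^{1/3}$. Moreover, $[S_ry(0)]\le4\delta$ and $\|S_ry(0)-y(0)\|_\infty\le C\sigma^{1/3}$.

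Fix $\delta$ small, and then $\sigma_0$ small. On the event
\begin{equation}\label{eq:noise}
\|\Xi(r)\|_\infty+[\Xi(r)]\le\delta/20\qquad\text{for all }r\le T/M,
\end{equation}
we get $[y]\le5\delta$, $\|y-y(0)\|_\infty\le\delta/10$ and $\|z\|_\infty\le8\delta$. So the process is not stopped, and the conclusion holds.

\emph{The noise.} The $W_i$ have unit jumps, jump rates at most $3$, and no common jumps. By Freedman's inequality, the supremum of a martingale with predictable variation at most $v$ and jumps at most $a$ has $L^p$ norm at most $C_p(\sqrt v+a)$. The spatial mean of $\Xi$ is such a martingale, with $v\le C/(\ell\eps M)\le C\sigma$ and $a\le\sigma$. Taking $p=4$, it exceeds $\delta/100$ with probability at most $C\sigma^2$.

Let $\Xi^\circ$ be $\Xi$ minus its spatial mean. Take integers $r,r'$, and let $h=|i-j|+|r-r'|^{1/2}\ge1$. Summing over the nonzero Fourier modes, we see that $\Xi^\circ_i(r)-\Xi^\circ_j(r')$ is a stochastic integral with $v\le C\min(h/M,\sigma)$ and $a\le C/M$. Therefore
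\[
\|\Xi^\circ_i(r)-\Xi^\circ_j(r')\|_{L^{60}}\le C(h/M)^{2/5}\sigma^{1/10}.
\]
A dyadic grid of parabolic mesh $h$ has $O((M/h)^3)$ points, and $3/60<2/5-1/3$. Kolmogorov's chaining argument now bounds the $L^{60}$ norm of $\max_r(\|\Xi^\circ(r)\|_\infty+[\Xi^\circ(r)])$, over integer $r$, by $C\sigma^{1/10}$. This maximum exceeds $\delta/100$ with probability at most $C\sigma^6$.

Finally, outside an event of probability $CM^3e^{-cM^{1/5}}\le C\sigma^2$, no $W_i$ varies by more than $M^{3/5}$ between consecutive integer values of $r$. Integration by parts then shows that $\Xi(r)-S_{r-\lfloor r\rfloor}\Xi(\lfloor r\rfloor)$ has supremum $O(M^{-2/5})$, and hence seminorm $O(M^{-1/15})$. So~\eqref{eq:noise} fails with probability at most $C\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
The lower bound follows from Lemma~\ref{lem:basic} and Proposition~\ref{prop:lower}. For the upper bound, let $\sigma\le\sigma_0$, and suppose first that $n\ge7M$. Choose at most $n/M$ edges as \emph{centres}, so that every edge is within distance $M$ of one.

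For each centre $a$, close the block $\{i:|i-a|\le3M\}$ into a ring by adding an independent server. Run a copy $U^a$ of the chain on this ring, using the original arrivals, clocks and marks inside the block. Start it from the profile
\[
\psi^a_i(t)=M-\eps t+\delta|i-a|,
\]
rounded up, at $t=0$. Whenever $U^a$ leaves the tube $\|U^a-\psi^a(t)\|_\infty<\delta M/5$, reset it to the current rounded profile. By Lemma~\ref{lem:short} and the strong Markov property, the expected number of resets of $U^a$ before time $T$ is at most $C\sigma^2$, after reducing $\sigma_0$ if necessary.

Define $V_i=\min\{U^a_i:|i-a|\le2M\}$. Then $V\le M-\eps t+6\delta M/5$, whereas $U^a_i\ge M-\eps t+9\delta M/5$ for $|i-a|>2M$. So $V\le U^a$ on the whole block of $a$. Let $\Theta$ be an update of the original ring. By monotonicity and locality, $(\Theta V)_i\le(\Theta U^a)_i$ whenever $|i-a|\le2M$. Thus $\Theta V$ is at most the new value of $V$, before any reset. Ticks of the added servers do not change $V$, except through resets.

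Let $X(t)$ be stationary. By Lemma~\ref{lem:contract}, $\|(X-V)_+\|_1$ can increase only at a reset, and then by at most $CM^2$. Since $V(0)\ge M$ and $V(T)\le(1-\delta)M$, we conclude that
\[
H((1-\delta)M)\le H(M)+CM\sigma^2 .
\]
If $n<7M$, take for $V$ a single copy of the chain on the whole ring, with the flat profile $M-\eps t$ and the same reset rule. Each reset now costs at most $2Mn$, and the same inequality follows. Apply Lemma~\ref{lem:drain} with $M_0=\sigma_0^{-1}(\eps^{-1/2}+1/(n\eps))$.
\end{proof}

\section{High-dimensional tori}\label{sec:high}

In this section $k\ge5$ and $L\ge\max(3,\eps^{-1/2})$. Theorem~\ref{thm:high} will follow from the next result.

\begin{proposition}\label{prop:high}
For every integer $M\ge C\log(1/\eps)$, there is a time $T\asymp M/\eps$ such that
\[
\prob\bigl(X^M_e(T)>4M/5\bigr)\le e^{-cM}.
\]
\end{proposition}

We outline the proof first. One additional job performs a random walk. If its density $\rho$ stays bounded above and below, the walk spreads diffusively, so that no single event has much influence on $X$. For $k\ge5$, no single event has much influence on $\rho$ either. We close this circle by a concentration inequality and an induction over time.

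We use small constants $\delta$ and $b$, fixed in that order, and then take $M/\log(1/\eps)$ large. Cut time into \emph{slots} ending at $t_i=i\delta M$, for $i\le N=\lceil k/(4\delta\eps)\rceil$, and put $T=t_N$. The level $m(t)=M-\eps t/k$ satisfies $0.7M\le m(T)\le0.75M$.

Information travels a distance $r$ by time $T$ only along a chain of $r$ ticks at successive neighbours. Such a chain ends at a given edge with probability at most $2(2kT)^r/r!$. At a cost of $e^{-T}$ in probability, we may therefore assume that $L\le CT$. From now on, $X$ stands for $X^M$.

\subsection{The additional job}

The \emph{path} $\omega$ records the arrivals, the ticks, and the edge served at each tick, but not the marks $\chi$. Consider a coupled copy with one additional job, located at $\Pi$. Suppose that, at a tick $u$, server $v$ has queue length $q>0$ in $\omega$ and serves $f$. If $\Pi\ni v$ and $\Pi\ne f$, the larger system also serves $f$ with conditional probability $q/(q+1)$. Otherwise it serves $\Pi$, and the discrepancy moves to $f$.

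Thus, given $\omega$, and as long as no idle server ticks, $\Pi$ is a Markov chain. Its transition matrix $A_u$ moves each edge $e\ni v$ to $f$ with probability $1/(q+1)$ and otherwise does nothing. At a tick of an idle server we set $A_u=I$. Let $P_{s,t}$ be the ordered product of the $A_u$ over $s<u\le t$, and put
\[
\rho_t(e)=\sum_{e'}P_{0,t}(e',e).
\]
The average of $\rho_t$ over edges is exactly $1$.

We monitor the path through a family of \emph{scores} $\xi_z$. For each slot and each server clock or arrival stream, the \emph{clock score} is the number of events minus its mean, divided by $\delta M/4$. For each slot $i$ and edge $e$, the two \emph{state scores} are
\[
4\bigl(X_e(t_i)-m(t_i)\bigr)/M\qquad\text{and}\qquad4\bigl(\rho_{t_i}(e)-1\bigr).
\]
Let $\mathcal Z_j$ index the scores of slots $1,\dots,j$. Then $|\mathcal Z_N|\le(CM/\eps)^{k+1}$. Sizes of scores always refer to absolute values.

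Call a slot \emph{regular} if its clock scores are at most $3$ and the state scores at its start are at most $2$. (At time $0$ they vanish.) In a regular slot, each server ticks between $\delta M/4$ and $2\delta M$ times, and each $X_e$ changes by at most $5\delta M$. So $M/10\le X_e\le2M$ throughout.

Let $B$ be the adjacency matrix of edges sharing a server. For $s\le t$ in a regular slot, expanding the product gives
\begin{equation}\label{eq:K}
P_{s,t}\le K:=\sum_{r\ge0}(C\delta B)^r\ \text{ entrywise},\qquad P_{s,t}(e,e)\ge1-C\delta,
\end{equation}
with $C$ independent of $\delta$. The matrix $K$ is symmetric, with row sums at most $1+C\delta$. We fix $\delta$ so small that, over a regular slot, $1/4\le\rho\le2$ and the state scores change by at most $1/10$.

\begin{lemma}\label{lem:nash}
Suppose that slots $1,\dots,a$ are regular, and let $h_s=P_{s,t_a}f$ for a function $f$ on edges. For a tick $u$ at $v$, let $o_u$ be the oscillation of $h_u$ over the edges at $v$. Put $D_i=M^{-1}\sum_{u\text{ in slot }i}o_u^2$. Then $\|h_s\|_p\le C\|f\|_p$ for $p=1,2$, and
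\[
\|h_{t_i}\|_2^2+\sum_{i'\le i}D_{i'}\le C(a-i+1)^{-k/2}\|f\|_1^2\qquad(0\le i\le a).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\sum_e\rho_s(e)|h_s(e)|^p$ is nondecreasing in $s$. This gives the first claim. For $p=2$, its increase at a tick $u$ is the $\rho_{u-}$-weighted sum of the variances of $h_u$ under the rows of $A_u$. This is at least $co_u^2/M$. So $E_i=\sum_e\rho_{t_i}(e)h_{t_i}(e)^2$ satisfies $E_i-E_{i-1}\ge cD_i$.

For a tick $u$ at $v$ in slot $i$, we have
\[
\operatorname{osc}_vh_{t_i}\le o_u+\frac CM\sum_{u'}o_{u'},
\]
where $u'$ runs over the ticks of $v$ and its neighbours in that slot. Averaging over $u$ and using Cauchy--Schwarz gives $\sum_v(\operatorname{osc}_vh_{t_i})^2\le CD_i$.

Nash's inequality on the torus~\cite{DS} states that
\[
\|h\|_2^{2+4/k}\le C\bigl(\|\nabla h\|_2^2+L^{-2}\|h\|_2^2\bigr)\|h\|_1^{4/k}.
\]
Apply it to the edges of each of the $k$ directions. With $\|f\|_1=1$, we obtain
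\[
E_i^{1+2/k}\le C(E_i-E_{i-1})+CL^{-2}E_i .
\]
Thus $E_{i-1}^{-2/k}\ge E_i^{-2/k}+c$ as long as $E_i\ge CL^{-k}$. Since $E_a\le C$ and $N\le CL^2$, we get $E_i\le C(a-i+1)^{-k/2}$. Finally, $\sum_{i'\le i}D_{i'}\le CE_i$.
\end{proof}

\subsection{Influence and concentration}

A \emph{perturbation} of $\omega$ either inserts an arrival or deletes a tick. The coupling then produces a random path $\omega'$ with at most one additional job. We use primes for quantities computed from $\omega'$. Let $\nu$ be the measure on perturbations that is Lebesgue measure in time for insertions on each edge, and counting measure for deletions.

Put $\theta=bM$. Call a nonnegative random variable $\Delta$, defined for each perturbation, \emph{small} if the function $\mathcal I=\E[e^{\theta\Delta}-1\mid\omega]$ of the perturbation satisfies
\[
\sup\mathcal I\le Cb,\qquad\int\mathcal I^2\,d\nu\le Cb^2M,
\]
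with $C$ independent of $b$ and $\omega$. Convex combinations of such functions $\mathcal I$ satisfy the same bounds.

\begin{lemma}\label{lem:influence}
Suppose that all clock scores of $\omega$ in $\mathcal Z_j$ are at most $2$. Let $z\in\mathcal Z_j$ be a clock score, or a state score such that all earlier state scores of $\omega$ are at most $2$. Then there is a small variable $\Delta_z$ such that $|\xi'_z-\xi_z|\le\Delta_z$. For a state score, this inequality is asserted only when all earlier state scores of $\omega'$ are also at most $2$.
\end{lemma}

\begin{proof}
A clock score changes by at most $C/M$, and only under a set of perturbations of $\nu$-measure at most $CM$. This proves the claim for clock scores. It also shows that those of $\omega'$ are at most $3$.

Let $z$ be a state score at $(e,t_a)$. Slots $1,\dots,a$ of $\omega$ are regular, and later perturbations have no effect. Apply Lemma~\ref{lem:nash} with $f=\one_e$. In each of these slots, the perturbations that start $\Pi$ at a given edge have $\nu$-measure at most $CM$.

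For the score of $X_e(t_a)$, take $\Delta_z=4\cdot\one\{\Pi_{t_a}=e\}/M$. If $\Pi$ starts at $y$ in slot $i$, then $\mathcal I\le Cb\,(Kh_{t_i})(y)$. Since $\sum_i\|h_{t_i}\|_2^2\le C$, this variable is small.

For the score of $\rho_{t_a}(e)$, use the telescoping identity
\[
\rho'_{t_a}(e)-\rho_{t_a}(e)=\sum_{u\le t_a}\rho'_{u-}(A'_u-A_u)h_u ,
\]
in which $A'_u=I$ for a deleted tick. Under the stated proviso, $\rho'\le2$. A deleted tick $u$ contributes at most $Co_u/M$. These contributions are at most $C/M$, and their squares sum to at most $CM^{-1}\sum_iD_i\le C/M$. Any later tick $u$, at a server $v$, contributes at most
\[
d_u=Co_u\bigl(M^{-2}+M^{-1}\one\{\Pi\text{ jumps at }u\}\bigr)\one\{\Pi_{u-}\ni v\}.
\]
Let $\Delta_z$ be four times the sum of these bounds. Jumps have probability $O(1/M)$, so $\E[d_u\mid\omega,\Pi_{u-}]\le CM^{-2}o_u\one\{\Pi_{u-}\ni v\}$.

Let $f_i(y)$ be $M^{-1}$ times the sum of $o_u$ over the ticks in slot $i$ at the two ends of $y$. Then $\|f_i\|_2^2\le CD_i$ and $\|f_i\|_1\le C\|Kh_{t_i}\|_1\le C$. If $\Pi$ starts at $y$ in slot $l$, then~\eqref{eq:K} gives
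\[
\E\Bigl[\sum_ud_u\Bigm|\omega\Bigr]\le\frac CM W_l(y),\qquad
W_l=Kf_l+\sum_{l<i\le a}KP_{t_l,t_{i-1}}Kf_i .
\]
By Lemma~\ref{lem:nash}, the term involving $f_i$ has squared $\ell^2$ norm at most $C\min\{D_i,(i-l+1)^{-k/2}\}$. Minkowski's inequality therefore yields
\[
\Bigl(\sum_l\|W_l\|_2^2\Bigr)^{1/2}
\le C\sum_i\Bigl(\sum_{r\ge1}\min\{D_i,r^{-k/2}\}\Bigr)^{1/2}
\le C\sum_iD_i^{\gamma},\qquad\gamma=\frac12-\frac1k .
\]
By Lemma~\ref{lem:nash} and H\"older's inequality, the indices with $R\le a-i+1<2R$ contribute at most $CR^{1-\gamma-\gamma k/2}$. The exponent equals $1-(k^2-4)/(4k)$, which is negative because $k\ge5$. Summing over dyadic $R$ gives
\begin{equation}\label{eq:W}
\sum_l\|W_l\|_2^2\le C .
\end{equation}

It remains to pass to exponential moments, which we do by Khasminskii's argument. Put $\tilde d_u=4\theta d_u\le Cb$. Let $A^*<\infty$ be the supremum of $\E[\exp\sum_u\tilde d_u\mid\omega]$ over the starting time and position of $\Pi$. The identity
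\[
e^{\sum_u\tilde d_u}-1=\sum_u(e^{\tilde d_u}-1)\,e^{\sum_{u'>u}\tilde d_{u'}}
\]
and the Markov property bound the conditional mean of the left side by $CbA^*W_l(y)$. By~\eqref{eq:W}, $W_l\le C$. Hence $A^*\le1+CbA^*$, and $A^*\le2$ for small $b$. Combining~\eqref{eq:W} with the bounds for a deleted tick shows that $\Delta_z$ is small.
\end{proof}

Lemma~\ref{lem:influence} applies only while the scores are moderate. To remove this restriction, define
\[
F_j=\min\Bigl\{1,\ \frac1\theta\log\sum_{z\in\mathcal Z_j}e^{\theta|\xi_z|}\Bigr\},\qquad
F_{j,z}=\xi_z(1-F_j)\quad(z\in\mathcal Z_j).
\]

\begin{lemma}\label{lem:conc}
If $F$ is $F_j$ or $F_{j,z}$, then $\prob(|F-\E F|>1/100)\le2e^{-cM}$.
\end{lemma}

\begin{proof}
We first show that $|F'-F|/2$ is small for every $\omega$. If a clock score of $\omega$ in $\mathcal Z_j$ exceeds $2$, then $F_j=F'_j=1$, and there is nothing to prove. Otherwise, let $\mathcal Z$ be the set of scores in $\mathcal Z_j$ to which Lemma~\ref{lem:influence} applies. Either $\mathcal Z=\mathcal Z_j$, or $\mathcal Z$ contains a score exceeding $2$. So, writing $\Phi(x)=\min\{1,\theta^{-1}\log\sum_{z\in\mathcal Z}e^{\theta x_z}\}$, we have $F_j=\Phi(|\xi|)$. We claim that
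\[
\Phi(|\xi|-\Delta)\le F'_j\le\Phi(|\xi|+\Delta).
\]
The lower bound is trivial if $F'_j=1$, and otherwise all the inequalities of Lemma~\ref{lem:influence} hold. The upper bound is trivial if $\mathcal Z\ne\mathcal Z_j$. If $\mathcal Z=\mathcal Z_j$, either all those inequalities hold, or one holds for an earliest state score of $\omega'$ exceeding $2$. In the latter case $\Phi(|\xi|+\Delta)=1$. This proves the claim.

Let $(w_z)_{z\in\mathcal Z}$ be the probability vector proportional to $e^{\theta|\xi_z|}$, which depends only on $\omega$. By the claim and Jensen's inequality,
\[
e^{\theta|F'_j-F_j|}\le\sum_{z\in\mathcal Z}w_ze^{\theta\Delta_z}.
\]
So $|F'_j-F_j|$ is small. Since $|\xi_z|<1$ whenever $F_j<1$, we also have
\[
|F'_{j,z}-F_{j,z}|\le|F'_j-F_j|+\Delta_z\one\{F_j<1\}.
\]
By convexity, $|F'-F|/2$ is small in both cases.

Now let $\Gamma=e^{\alpha F}$ with $|\alpha|\le\theta/2$, and put $\mathcal J=\E[\,|\Gamma'/\Gamma-1|\mid\omega]$. Convexity gives $\int\mathcal J^2d\nu\le C\alpha^2/M$. We fix $b$ so that also $\mathcal J\le1/2$.

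Let $\Gamma_s$ be the conditional mean of $\Gamma$ given the path up to time $s$. For each type $\tau$ of event (an arrival on a given edge, or a tick with a given outcome), let $r_\tau(s)$ be its rate. Let $\Gamma^\tau_s$ be the value that $\Gamma_s$ takes if this event occurs at $s$. It\^o's formula gives
\[
\operatorname{Ent}\Gamma:=\E\,\Gamma\log\frac\Gamma{\E\Gamma}
=\E\int_0^T\sum_\tau r_\tau\Bigl(\Gamma^\tau_s\log\frac{\Gamma^\tau_s}{\Gamma_{s-}}-\Gamma^\tau_s+\Gamma_{s-}\Bigr)ds
\le\E\int_0^T\sum_\tau r_\tau\frac{(\Gamma^\tau_s-\Gamma_{s-})^2}{\Gamma_{s-}}\,ds .
\]
For an arrival, $\Gamma_{s-}$ and $\Gamma^\tau_s$ are the conditional means of $\Gamma$ and $\Gamma'$, given the past, for the corresponding insertion. By Cauchy--Schwarz, the fraction is at most the conditional mean of $\Gamma\mathcal J^2$.

For a tick, condition also on its occurrence. Then $\Gamma^\tau_s$ and $\Gamma_{s-}$ are the conditional means of $\Gamma$ and $\Gamma'$ for its deletion. As $\mathcal J\le1/2$, we have $\Gamma_{s-}\ge\Gamma^\tau_s/2$. So the fraction is at most twice the conditional mean of $\Gamma\mathcal J^2$. Integrating against the rates turns these terms into a sum over the ticks of $\omega$. Altogether,
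\[
\operatorname{Ent}\Gamma\le2\,\E\Bigl[\Gamma\int\mathcal J^2d\nu\Bigr]\le\frac{C\alpha^2}M\,\E\Gamma .
\]
This says that the derivative of $\alpha^{-1}\log\E e^{\alpha F}$ is at most $C/M$ (Herbst's argument). Hence $\log\E e^{\alpha(F-\E F)}\le C\alpha^2/M$. Apply Chernoff's bound with $\alpha=\pm cM$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Our assumption on $M$ lets us take $\log|\mathcal Z_N|\le\theta/20$, and makes $|\mathcal Z_N|e^{-cM}$ as small as we wish. By Poisson tail bounds, each clock score is at most $1/10$ with probability at least $1-2e^{-cM}$.

Next, $|\E F_{j,z}|\le CM^{-1/2}$ for every state score $z\in\mathcal Z_j$. Indeed, $F_j$ is invariant under the symmetries of the torus, so in this expectation we may replace $\xi_z$ by its average over edges. For $\rho$, that average is zero. For $X$, on $\{F_j<1\}$ no idle server ticks in the first $j$ slots. The average is then $4/(knM)$ times the centred difference between the total numbers of arrivals and ticks. Its mean absolute value is at most $C\sqrt{nT}/(nM)\le CM^{-1/2}$, because $n\ge1/\eps$.

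We now prove by induction on $j$ that, with probability at least $9/10$, all scores in $\mathcal Z_j$ are at most $1/10$. This is vacuous for $j=0$. Suppose that it holds for $j-1$. With probability at least $4/5$, the clock scores of slot $j$ are at most $1/10$ as well. That slot is then regular, its state scores are at most $1/5$, and $F_j\le1/4$.

Lemma~\ref{lem:conc} now forces $\E F_j\le1/4+1/100$, and hence $\prob(F_j>1/2)\le2e^{-cM}$. For each state score, it also gives $\prob(|F_{j,z}|>1/20)\le2e^{-cM}$. Therefore
\[
\prob(|\xi_z|>1/10)\le4e^{-cM}\qquad(z\in\mathcal Z_j),
\]
with $c$ independent of $j$. A union bound completes the induction. For $j=N$, the last display shows that $X_e(T)\le m(T)+M/40\le4M/5$ with probability at least $1-4e^{-cM}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
The lower bound is in Lemma~\ref{lem:basic}. For the upper bound, $X^M_e(T)$ is at most $M$ plus a Poisson variable with mean at most $T$. Proposition~\ref{prop:high} and Cauchy--Schwarz give
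\[
\E\bigl(X^M_e(T)-4M/5\bigr)_+\le CTe^{-cM/2}\le1/M
\qquad\text{for }M\ge M_0=C\log(1/\eps).
\]
Now apply~\eqref{eq:drain} and Lemma~\ref{lem:drain}.
\end{proof}

\section{Conclusion and Discussions}

We have determined the order of the mean delay for nearest-neighbour job parallelism, with exponential sizes, on every ring and on large tori of dimension at least five. In high dimension, a logarithmic delay needs neither global sampling nor growing degrees. On a long ring it is replaced by $(1-\lambda)^{-1/2}$, and adding servers beyond about $(1-\lambda)^{-1/2}$ gains at most a constant factor.

Our upper bounds do not cover dimensions two, three and four. The argument of Section~\ref{sec:results} suggests a delay of order $\log(1/\eps)$ for $k=3,4$. For $k=2$ the variance is of order $M\log\ell$, which suggests $\log^2(1/\eps)$. The restriction $k\ge5$ enters through~\eqref{eq:W}, where we bound the influence of an event on $\rho$ without using any cancellation. Reflection symmetry should provide such a cancellation, but we have not been able to exploit it.

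It would also be interesting to know whether $\sqrt\eps\,Q$ has a limiting distribution on long rings, and whether the exponent $1/2$ persists for more than two servers per job or for non-exponential sizes.

\end{document}
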